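\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A Short Proof of the Generalization Bound for\\ Monotone Alternating Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monotone Alternating Splines (MAS) model the cumulative intensity of a temporal point process by a monotone spline followed by a simple tail. The main guarantee for MAS, due to Wan, Kong and Zhou, splits the generalization error into probability, extrapolation, interpolation and complexity terms. Its proof relies on bracketing numbers, Rademacher complexity and an entropy integral. We give a short, self-contained proof that needs none of these. The bound already tolerates an error proportional to the knot spacing, so the parameters can be rounded to that precision, and a single union bound then suffices. All constants are explicit, and the estimation error improves from order $Z^{-1/2}$ to order $Z^{-1}$ in the number $Z$ of training sequences.
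\end{abstract}

\section{Introduction}\label{sec:intro}

Earthquakes, trades and neural spikes are all recorded as lists of irregular timestamps, and temporal point processes (TPPs) are the standard models for such records. The likelihood of a TPP involves the integral of its conditional intensity function (CIF). Numerical integration can be avoided by modeling this integral, the cumulative CIF (CCIF), directly \cite{omi}. Wan, Kong and Zhou \cite{mas} do so with \textbf{Monotone Alternating Splines (MAS)}. After each event, the CCIF follows a monotone spline with knot spacing $\Delta$ for a time $L$, and a monotone extrapolation function afterwards.

Their main theorem \cite[Theorem~6]{mas} concerns a model $\hat\theta$ fitted to $Z$ independent sequences on $[0,T]$. It compares the expected loss $\cL(\hat\theta)$ with the loss $\cL^*$ of the ground truth. With probability at least $1-\xi$,
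\begin{equation}\label{eq:main}
\cL(\hat\theta)\le \cL^*
+\underbrace{\frac{1}{2\sqrt Z}\sqrt{\log\frac1\xi}}_{\text{probability}}
+\underbrace{\frac{B}{TL}}_{\text{extrapolation}}
+\underbrace{C_0\Big(\frac{\Delta}{C_4}+\frac{\Delta^2}{2}\Big)}_{\text{interpolation}}
+\underbrace{\frac{C_2}{\sqrt Z}\sqrt{\frac L\Delta}\,R(L,\Delta)}_{\text{complexity}}.
\end{equation}
Here $B,C_0,C_2,C_4$ do not depend on the sample, and $R$ grows when $L$ grows or $\Delta$ shrinks.

The proof in \cite{mas} first establishes a uniform deviation bound. This takes a Lipschitz estimate for the likelihood, a bound on bracketing numbers, an entropy-integral bound on Rademacher complexity, and a concentration inequality in terms of that complexity. An approximation theorem for the CIF and CCIF and a tail estimate for the inter-event times are then added.

Our starting point is that \eqref{eq:main} already allows an error of order $\Delta+1/L$. We may therefore round the parameter to a precision of order $\Delta$, \emph{however large the sample is}. The rounded model is finite, and the logarithm of its size is of order $(L/\Delta)R^2$, so a union bound gives the complexity term. Chaining is normally needed to remove the factor $\log Z$ caused by a net that shrinks with $Z$. Our net does not shrink, and that factor never appears.

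The paper makes three contributions.
\begin{itemize}
\item We prove \eqref{eq:main} from two elementary lemmas. One deterministic comparison handles interpolation, extrapolation and rounding together. One application of Markov's inequality handles the randomness.
\item The same argument gives an estimation error of order $1/Z$. It needs neither smoothness of the extrapolation function nor a moment condition on the inter-event times.
\item We make the constants explicit. They are free of $\xi$ unless $\xi$ is exponentially small in $Z$, and an example shows that this exception cannot be removed.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:gen} states the results, and Section~\ref{sec:concl} concludes. The assumptions and all proofs are in Appendix~\ref{app:proof}.

\section{Related Work}\label{sec:related}

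We recall the known guarantees for neural TPPs and the sources of our tools.

\subsection{Generalization of Neural TPPs}
The closest work is \cite{mas}, from which we take the model, the assumptions, the spline that matches the ground truth at its knots, and the distinction between short and long inter-event times. Its statistical part follows the classical empirical-process route \cite{vdv}. Chen, Fang and Yu \cite{cfy} bound the excess risk of recurrent TPPs by truncating the number of events and then chaining. Gyotoku, Muni Toke and Yoshida \cite{gmy} prove a covering-number oracle inequality for point processes driven by mixing covariates.

\subsection{Discretization and Fast Rates}
Discretizing a model and applying an exponential inequality to each candidate is an old method; see Barron and Cover \cite{bc} and, for neural networks, Barron \cite{barron}. Likelihood ratios have expectation at most one, and this is known to yield rates of order $1/Z$ \cite{zhang}. The property is called the central condition in \cite{erven,gm}, and Mehta \cite{mehta} combines it with a net for Lipschitz losses. Lemma~\ref{lem:tail} is a bounded case of this theory. We claim no novelty for it and include a short direct proof. What we add is the choice of a net at the scale of the knots, together with Lemma~\ref{lem:compare}, which charges the rounding to terms already present in \eqref{eq:main}.

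\section{Preliminaries}\label{sec:prelim}

This section describes the likelihood and the MAS model. As in the analysis of \cite{mas}, there is one event type.

\subsection{Temporal Point Processes}
A sequence $S=(t_1<\dots<t_N)$ has at most $N_0$ events. We realize this cap by stopping the observation at time $T$ or at the $N_0$-th event, whichever comes first. (Remark~\ref{rem:law} treats other conventions.) The events cut the observed period into at most $N_0$ \emph{gaps} $I=(a,a']$, of total length at most $T$. For a CIF $\lambda$, whose value at each time depends only on earlier events,
\begin{equation}\label{eq:lik}
-\log p_\lambda(S)=\sum_I\ell_I(\lambda),\qquad
\ell_I(\lambda)=\int_I\lambda(t)\,dt-\mathbf 1\{a'\text{ is an event}\}\log\lambda(a').
\end{equation}
The function $p_\lambda$ is the probability density of the observed sequence \cite{dvj}. Indeed, given the history up to $a$, the next step has total mass
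\[
\int_a^T\lambda(t)e^{-\int_a^t\lambda}\,dt+e^{-\int_a^T\lambda}=1 .
\]
The training sequences $S_1,\dots,S_Z$ are drawn independently from the density $p^*$ of the ground-truth CIF $\lambda^*$.

\subsection{Monotone Alternating Splines}
Let $L=M\Delta$ with $M$ a positive integer. On a gap starting at $a$, the MAS CCIF is a monotone spline with knots $a,a+\Delta,\dots,a+L$, continued by an extrapolation function beyond $a+L$. We write $\lambda_\theta$ for its derivative and $p_\theta$ for the corresponding density. Following the count in \cite{mas}, the parameter set $\Theta$ has dimension at most $d=qN_0M$, where $q$ is the number of parameters per interval. The losses are
\[
\widehat\cL(\theta)=-\frac1{ZT}\sum_{z=1}^Z\log p_\theta(S_z),\qquad
\cL(\theta)=-\frac1T\,\E\log p_\theta(S),\qquad
\cL^*=-\frac1T\,\E\log p^*(S),
\]
where $S$ is a fresh sequence. The quantity $\cL(\hat\theta)$ is written $\E[\widehat\cL]$ in \cite{mas}.

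A monotone spline is specified by its values and slopes at the knots, and the proof in \cite{mas} sets these equal to those of the ground truth. We use the same freedom, for the slopes only. Thus we take $\Theta$ to contain an \emph{interpolating parameter} $\theta^\circ$, possibly depending on the sample, such that
\begin{equation}\label{eq:knots}
\lambda_{\theta^\circ}(w+)=\lambda^*(w+)
\end{equation}
at the left endpoint $w$ of every interpolation interval entered by a training sequence. Without some such requirement, $\Theta$ could consist of a single wrong model.

\section{Generalization Analysis}\label{sec:gen}

We first state the two lemmas and the theorem, and then discuss the constants. Assumptions~\ref{as:lip}--\ref{as:bound} of Appendix~\ref{app:proof}, which are those of \cite{mas}, hold throughout. In them, $l_1$ and $l_2$ are Lipschitz constants in time and in the parameter, $v_1$ is a lower bound on the intensities, $B_0$ bounds the excess loss on one gap, and $D$ bounds the diameter of $\Theta$.

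\subsection{Generalization Bound of MAS}

The first lemma is deterministic. We apply it both to compare a spline with the ground truth and to compare a spline with its rounded version.

\begin{lemma}\label{lem:compare}
Let each of $\lambda,\mu$ be either $\lambda^*$ or some $\lambda_\theta$. If $|\lambda-\mu|\le2l_1\Delta$ on every gap of $S$ of length at most $L$, then
\[
|\log p_\lambda(S)-\log p_\mu(S)|\le\varepsilon:=\frac{2B_0T}{L}+2l_1\Delta\Big(T+\frac{N_0}{v_1}\Big).
\]
\end{lemma}

The second lemma concerns a single random variable.

\begin{lemma}\label{lem:tail}
Let $X_1,\dots,X_Z$ be independent copies of a variable $X$ with $|X|\le b$ and $\E e^{-X}\le1$. With probability at least $1-\xi$,
\[
\E X\le\frac2Z\sum_{z=1}^ZX_z+\frac{4(1+b)}{Z}\log\frac1\xi .
\]
\end{lemma}

To state the theorem, put $b=N_0B_0$ and
\[
B=10B_0T,\quad C_0=10l_1,\quad C_4=\frac{v_1T}{v_1T+N_0},\quad
\kappa=\frac{2(1+b)}{T},\quad
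R(L,\Delta)=\sqrt{\log\frac{eL+l_2D/l_1}{\Delta}} .
\]
Then $R\ge1$, and $R$ increases with $L$ and with $1/\Delta$. This remains true if $D$ is allowed to grow with $L/\Delta$.

\begin{theorem}\label{thm:main}
Let $Z\ge1$ and $0<\xi<1$. With probability at least $1-\xi$, every $\hat\theta\in\Theta$ with $\widehat\cL(\hat\theta)\le\widehat\cL(\theta^\circ)$ satisfies
\begin{equation}\label{eq:fast}
\cL(\hat\theta)\le\cL^*+\frac{B}{TL}+\frac{C_0\Delta}{C_4}
+\frac{2\kappa}{Z}\Big(qN_0\frac L\Delta R(L,\Delta)^2+\log\frac1\xi\Big).
\end{equation}
On the same event, $\hat\theta$ satisfies \eqref{eq:main} with
\[
C_2=\begin{cases}
\kappa\sqrt{qN_0}&\text{if }Z\ge16\kappa^2\log(1/\xi),\\[2pt]
\kappa\sqrt{qN_0+\log(1/\xi)}&\text{for all }Z\text{ and }\xi.
\end{cases}
\]
\end{theorem}

The theorem covers every minimizer of the empirical loss, as well as $\theta^\circ$ itself. The constants are comparable to those traced in the proof of \cite{mas}. There $B$ is $B_0$ times $N_0$ times the mean gap, where we have $10B_0T$. Likewise, $R$ there contains the square root of the logarithm of a Lipschitz constant that grows with $1/\Delta$.

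\begin{remark}
For \eqref{eq:fast} the knots need not be equally spaced. It is enough that the interpolation intervals have length at most $\Delta$ and cover $(a,a+L]$, with $qN_0L/\Delta$ replaced by the number of parameters.
\end{remark}

\subsection{Dependence on the Confidence Level}

The coefficient $\frac12$ in \eqref{eq:main} does not scale with the loss. In \cite{mas} the loss is normalized to $[0,1]$ and the scale is moved into the constants of the complexity term. But the scale also multiplies $\sqrt{\log(1/\xi)}$, so this step makes those constants depend on $\xi$. Theorem~\ref{thm:main} confines the dependence to $\xi<e^{-Z/(16\kappa^2)}$. It cannot be removed altogether.

\begin{proposition}\label{prop:conf}
There is a model satisfying all the hypotheses, uniformly in $L$ and $\Delta$, for which no fixed constants $B,C_0,C_2,C_4$ and function $R(L,\Delta)$ make \eqref{eq:main} valid for the empirical minimizer at all $\xi,Z,L,\Delta$.
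\end{proposition}

There are two other ways to obtain constants free of $\xi$ and $Z$ over the whole range. If the coefficient $\frac12$ is replaced by $\kappa$, then $C_2=\kappa\sqrt{qN_0}$ always works, by \eqref{eq:min} below. If instead $B$ may depend on the fixed length $L$, then $B=bL$ gives \eqref{eq:main} trivially, since $\cL(\theta)-\cL^*\le b/T$. We make no use of this last, vacuous choice.

\section{Conclusion}\label{sec:concl}

The generalization theorem for MAS follows from rounding the parameters at the scale of the knots and taking a union bound. The two-sided uniform deviation bound of \cite[Theorem~5]{mas} is bypassed entirely, and we neither use nor reprove it. The shorter argument also gives the sharper estimate \eqref{eq:fast}.

\appendices

\section{Notations}

\begin{center}
\begin{tabular}{ll|ll}
\toprule
Symbol & Meaning & Symbol & Meaning\\
\midrule
$T$ & length of the time window & $Z$ & number of training sequences\\
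$N_0$ & cap on the number of events & $\ell_I$ & loss on the gap $I$\\
$L$ & interpolation length & $\Delta$ & knot spacing\\
$M$ & number of intervals, $L/\Delta$ & $d$ & parameter count, $qN_0M$\\
$\theta^\circ$ & interpolating parameter & $\hat\theta$ & fitted parameter\\
$b$ & excess loss bound, $N_0B_0$ & $\varepsilon$ & error in Lemma~\ref{lem:compare}\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof}\label{app:proof}

We work under Assumptions 1--3 of \cite{mas}, restated in our notation and without their moment condition. The constants are positive and hold for all histories and all $\theta\in\Theta$.

\begin{assumption}[Lipschitz Intensities]\label{as:lip}
On each interpolation interval, between events, $\lambda^*(t)$ and $\lambda_\theta(t)$ are $l_1$-Lipschitz in $t$, and $\lambda_\theta(t)$ is $l_2$-Lipschitz in $\theta$.
\end{assumption}

\begin{assumption}[Positive Intensities]\label{as:pos}
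On the observation window, $\lambda^*\ge v_1$ and $\lambda_\theta\ge v_1$.
\end{assumption}

\begin{assumption}[Bounded Loss]\label{as:bound}
The set $\Theta$ is compact, with diameter at most $D$. Every term of \eqref{eq:lik}, including that of a final event-free gap, satisfies $|\ell_I(\lambda_\theta)-\ell_I(\lambda^*)|\le B_0$.
\end{assumption}

\subsection{Proof of Lemma~\ref{lem:compare}}
\begin{proof}
At most $T/L$ gaps are longer than $L$. On each of them $|\ell_I(\lambda)-\ell_I(\mu)|\le2B_0$, by Assumption~\ref{as:bound}. On the other gaps the integrals in \eqref{eq:lik} differ by at most $2l_1\Delta T$ in total. Each of the at most $N_0$ logarithms differs by at most $2l_1\Delta/v_1$, by Assumption~\ref{as:pos}. These contributions add up to at most $\varepsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}
\begin{proof}
Let $\eta=1/(2+2b)\le\frac12$ and
\[
h(x)=1-\frac\eta2x+\frac\eta2(e^{-x}-1)-e^{-\eta x},\qquad
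h'(x)=\eta\Big(e^{-\eta x}-\frac{1+e^{-x}}2\Big).
\]
For $x\le0$ we have $e^{-\eta x}\le e^{-x/2}\le(1+e^{-x})/2$, so $h'\le0$. For $0\le x\le b$, the inequality $e^{-x}\le1/(1+x)$ gives
\[
\frac{1+e^{-x}}2\le1-\frac{x}{2(1+x)}\le1-\eta x\le e^{-\eta x},
\]
so $h'\ge0$. Hence $h(X)\ge h(0)=0$. Taking expectations and using $\E e^{-X}\le1$,
\[
\E e^{-\eta X}\le1-\tfrac\eta2\E X\le e^{-\eta\E X/2}.
\]
By independence, $\exp\big(\eta\sum_z(\frac12\E X-X_z)\big)$ has mean at most $1$. By Markov's inequality it is at most $1/\xi$ with probability at least $1-\xi$. Taking logarithms gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $X_\theta=\log p^*-\log p_\theta$. Write $K(\theta)=T(\cL(\theta)-\cL^*)$ for its expectation and $\widehat K(\theta)$ for its average over the training sequences. Assumption~\ref{as:bound} gives $|X_\theta|\le b$, and $\E e^{-X_\theta}\le\int p_\theta=1$.

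\textbf{Interpolation.} Consider a training gap of length at most $L$. Each of its points lies in an interpolation interval, within $\Delta$ of the left endpoint. By \eqref{eq:knots} and Assumption~\ref{as:lip}, $|\lambda_{\theta^\circ}-\lambda^*|\le2l_1\Delta$ on this gap. Lemma~\ref{lem:compare} therefore gives
\[
\widehat K(\hat\theta)\le\widehat K(\theta^\circ)\le\varepsilon .
\]

\textbf{Rounding.} Let $\rho=2l_1\Delta/l_2$, and fix a maximal set $G\subset\Theta$ whose points are more than $\rho$ apart. The balls of radius $\rho/2$ around these points are disjoint and lie in a ball of radius $D+\rho/2$. Comparing volumes,
\[
|G|\le(1+2D/\rho)^d\le e^{dR^2}.
\]
By maximality, some $\theta'\in G$ lies within $\rho$ of $\hat\theta$. By Assumption~\ref{as:lip} and Lemma~\ref{lem:compare}, $|X_{\hat\theta}-X_{\theta'}|\le\varepsilon$ on every sequence.

\textbf{Union bound.} Put $u_1=\log(1/\xi)/Z$, $u_2=dR^2/Z$ and $u=u_1+u_2$. Apply Lemma~\ref{lem:tail} to each point of $G$, with $\xi/|G|$ in place of $\xi$. With probability at least $1-\xi$, we have $K\le2\widehat K+4(1+b)u$ on all of $G$. On this event,
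\begin{equation}\label{eq:chain}
K(\hat\theta)\le K(\theta')+\varepsilon
\le2\widehat K(\theta')+\varepsilon+4(1+b)u
\le2\widehat K(\hat\theta)+3\varepsilon+4(1+b)u
\le5\varepsilon+4(1+b)u .
\end{equation}
Since $5\varepsilon/T=B/(TL)+C_0\Delta/C_4$, dividing by $T$ proves \eqref{eq:fast}.

\textbf{The form \eqref{eq:main}.} We also have $K(\hat\theta)/T\le b/T\le\kappa/2$. The smaller of two numbers is at most their geometric mean, so
\begin{equation}\label{eq:min}
\cL(\hat\theta)-\cL^*-5\varepsilon/T\le\min\{2\kappa u,\kappa/2\}\le\kappa\sqrt u .
\end{equation}
As $M,R\ge1$, we have $u\le(qN_0+\log(1/\xi))MR^2/Z$. This proves \eqref{eq:main} with the second value of $C_2$. The minimum in \eqref{eq:min} is also at most
\[
2\kappa u_1+\min\{2\kappa u_2,\kappa/2\}\le2\kappa u_1+\kappa\sqrt{u_2},
\]
and $2\kappa u_1\le\frac12\sqrt{u_1}$ when $Z\ge16\kappa^2\log(1/\xi)$. This proves \eqref{eq:main} with the first value.
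\end{proof}

\begin{remark}\label{rem:law}
The stopping convention is needed only to identify the law of the data with $p^*$. Suppose instead that the sequences are i.i.d.\ from any law with $N\le N_0$, and that the likelihood always runs to $T$. Take $b=(N_0+1)B_0$ and replace Lemma~\ref{lem:tail} by Hoeffding's inequality \cite{hoeff}: if $|X|\le b$, then $\E X\le\frac1Z\sum_zX_z+b\sqrt{2\log(1/\xi)/Z}$ with probability at least $1-\xi$. Then \eqref{eq:chain} becomes $K(\hat\theta)\le3\varepsilon+b\sqrt{2u}$. The final bound in \eqref{eq:min} still holds, and so does \eqref{eq:main} with the second value of $C_2$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:conf}}
\begin{proof}
Take $T=N_0=1$, $\lambda^*\equiv1$ and $\lambda_\theta\equiv\theta\in[1,9]$. These CCIFs are linear, so they are MAS models for every $L$ and $\Delta$. The hypotheses hold with $\theta^\circ=1$, $l_1=l_2=v_1=1$ and $B_0=D=8$.

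If $\tau$ is the time at which observation ends, then $-\log p_\theta=\theta\tau-N\log\theta$ and $\E\tau=\E N=1-e^{-1}$. Hence
\[
\cL(9)-\cL^*=(1-e^{-1})(8-\log9)>3 .
\]
The empirical minimizer equals $9$ whenever every training sequence has its event before time $1/9$. This has probability $(1-e^{-1/9})^Z>e^{-4Z}$.

Now take $\xi=e^{-4Z}$, so that the probability term in \eqref{eq:main} equals $1$. The other three error terms must then sum to more than $2$. With fixed constants this fails if we choose $L$ large, then $\Delta$ small, and then $Z$ large.
\end{proof}

\end{document}
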